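# POLYNOMIALLY MANY EVALUATIONS SOLVE THE BOX CONSTRAINED NCP FOR EVERY CONVEX CLASS OF LIPSCHITZ $P_0$-FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a known class of $P_0$-functions on $[0,R]^n$ have a common Lipschitz constant $L\ge1$ and be closed under convex combinations. We prove that, for every function in the class and $0<\varepsilon\le R$, the box constrained complementarity problem can be solved to residual $\varepsilon$ with at most $1+2n(n+1)^2\ln(4LR/\varepsilon)$ function evaluations. No monotonicity, differentiability or nonsingularity is assumed. For the NCP with a nonempty bounded solution set, this gives global convergence with an asymptotic linear rate that depends only on $n$. Without boundedness, exponentially many evaluations can be necessary. We also deduce that no polynomial-size reduction which substitutes circuits into a fixed linear frame can prove the $P$-matrix LCP to be UEOPL-hard. All bounds count evaluations, not arithmetic operations.

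AMS Mathematics Subject Classification : 65K05, 90C33, 90C60.
*Key words and phrases* : Nonlinear complementarity problem, $P_0$-function, Global linear convergence, Evaluation complexity, Centerpoint.

## 1. Introduction

Given a continuous map $F:\Re^n_+\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1}$$

Its box constrained form on $X=[0,R]^n$ asks for $x\in X$ with

$$(z_i-x_i)F_i(x)\ge0\quad\text{for all } z\in X,\ i=1,\dots,n.\tag{2}$$

Problem (2) always has a solution, by Brouwer's theorem. We measure accuracy by the residual $r_F(x):=x-\Pi_X(x-F(x))$, where $\Pi_X$ is the projection onto $X$. It equals $\min\{x,F(x)\}$ whenever no component of $x-F(x)$ exceeds $R$.

The standard assumption for smoothing Newton methods is that $F$ is a $P_0$-function [1, 2]. Zhu and Hao [3] combined a symmetric perturbation with a convex combination technique, and aimed at global convergence with no assumption on the solution set. Some assumption is needed, since $F\equiv-1$ is a smooth $P_0$-function for which (1) has no solution. The coercivity used in [3, Theorem 4.4] is uniform only while the smoothing parameter stays away from zero.

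A more basic question is how fast a $P_0$ problem can be solved globally. The global linear rates of non-interior methods [4, 5] depend on bounds for the inverse Newton matrices. For a regularized $P_0$ problem these can be exponential in $n$. Interior point bounds for sufficient linear problems depend on the handicap of the matrix [6], or on its square root [7]. A polynomial iteration bound for a smoothing Newton method is known for symmetric cone programming [8].

For a general Lipschitz map, exponentially many evaluations are necessary [9]. Bounds polynomial in $n$ and $\log(1/\varepsilon)$ are classical for monotone maps [10]. Chen, Li and Yannakakis [11] proved such a bound for $\ell_\infty$-contractions, and Haslebacher, Lill, Schnider and Weber [12] proved one for $\ell_p$-contractions.

Each of these three tractable cases gives a class of $P_0$-functions that is closed under convex combinations. We show that this property is enough. The results are the following.

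(a) For every known convex class of $L$-Lipschitz $P_0$-functions, problem (2) can be solved to residual $\varepsilon$ with $O(n^3\log(4LR/\varepsilon))$ evaluations (Theorem 4.2).

(b) If the Jacobians of $F$ lie in a bounded interval of $P_0$-matrices, the same order holds when only a norm bound for the interval is known (Corollary 4.3).

(c) For a known convex class of $P_0$-functions that is uniformly Lipschitz on bounded sets, problem (1) is solved at the asymptotic rate $\exp(-1/(164n^3))$ per evaluation, provided its solution set is nonempty and bounded (Theorem 4.4). With unbounded solution sets, the worst-case number of evaluations is exponential (Proposition 4.5).

(d) The $P$-matrix linear complementarity problem (LCP) lies in the class UEOPL, and its completeness was left open in [13]. We rule out polynomial-size reductions that substitute the input circuit into a fixed linear frame (Corollary 5.7).

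The scheme of discarding grid points by evaluating at a generalized centerpoint is due to [11, 12], and centerpoints go back to Rado [14]. In [11, 12] the cuts come from a norm. A $P_0$ class has no such norm, and we construct cuts from weights that depend on a pair of points. The separation argument behind them is of the kind used in Clarke's inverse function theorem [15].

We count evaluations only, as in [9, 11, 12]. Our choice of the next point is not a polynomial-time computation. A general polynomial-time version would solve the $P$-matrix LCP in polynomial time. We make no claim for the class of all $P_0$-functions, which is not convex, and we do not know whether our powers of $n$ are optimal.

Section 2 contains definitions and two lemmas. The algorithm is stated in Section 3 and analyzed in Section 4. Section 5 gives examples and the application to the LCP. Throughout, $\|\cdot\|$ is the maximum norm or the matrix norm that it induces, and Lipschitz constants refer to this norm. We write $N=\{1,\dots,n\}$ and $\Delta=\{\lambda\in\Re^n_+:\sum_i\lambda_i=1\}$, and $e_i$ is the $i$-th unit vector.

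## 2. Preliminaries

**Definition 2.1.** A map $F:X\to\Re^n$ is a *$P_0$-function* if any two distinct points $x,y\in X$ admit an index $i$ with

$$x_i\ne y_i,\qquad (x_i-y_i)[F_i(x)-F_i(y)]\ge0.$$

It is a *uniform $P$-function with modulus* $m>0$ if

$$\max_{i\in N}\,(x_i-y_i)[F_i(x)-F_i(y)]\ge m\|x-y\|^2\quad\text{for all }x,y\in X.$$

A matrix is a *$P_0$-matrix* (*$P$-matrix*) if its principal minors are nonnegative (positive).

**Definition 2.2.** A nonempty class $\mathcal F$ of maps is *convex* if $\theta F+(1-\theta)G\in\mathcal F$ for all $F,G\in\mathcal F$ and $\theta\in[0,1]$. It is *rectangular* if $(F^1_1,\dots,F^n_n)^T\in\mathcal F$ for all $F^1,\dots,F^n\in\mathcal F$.

**Definition 2.3.** For a nonempty compact convex set $\mathcal K$ of $n\times n$ matrices, $\mathcal F(\mathcal K)$ is the class of maps $F$ with

$$F(x)-F(y)\in\{A(x-y):A\in\mathcal K\}\quad\text{for all }x,y\in X.$$

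The class $\mathcal F(\mathcal K)$ is convex, and its members are Lipschitz with constant $\max_{A\in\mathcal K}\|A\|$. By the integral mean value theorem, it contains every $C^1$ map whose Jacobians lie in $\mathcal K$. If $\mathcal K$ consists of $P_0$-matrices, then $\mathcal F(\mathcal K)$ consists of $P_0$-functions, because $x\mapsto Ax$ is a $P_0$-function exactly when $A$ is a $P_0$-matrix [16]. If $\mathcal K=[A^-,A^+]$ is an entrywise interval, then $\mathcal F(\mathcal K)$ is rectangular.

The $i$-th component of $r_F(x)$ is the median of $x_i$, $x_i-R$ and $F_i(x)$. Hence, if $F$ is $L$-Lipschitz with $L\ge1$ and $G$ is any map, then

$$\|r_F(x)-r_F(y)\|\le L\|x-y\|,\qquad \|r_F(x)-r_G(x)\|\le\|F(x)-G(x)\|.\tag{3}$$

The first lemma quantifies the known fact that a regularized $P_0$-function is a $P$-function.

**Lemma 2.4.** *Let $F$ be an $L$-Lipschitz $P_0$-function on $X$. Let $0<\mu\le L$ and $\kappa=\mu/(2L)$. Then $G(x)=F(x)+\mu x$ is a uniform $P$-function with modulus $L\kappa^{2n-1}$.*

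*Proof.* Let $u=x-y\ne0$. Consider the $n$ disjoint open intervals

$$(\kappa^{l+1}\|u\|,\ \kappa^l\|u\|),\qquad l=0,\dots,n-1.$$

One of the numbers $|u_i|$ equals $\|u\|$ and lies in none of them. So some interval, with index $l$, contains no $|u_i|$.

Put $I=\{i:|u_i|\ge\kappa^l\|u\|\}$. Define $y'\in X$ by $y'_i=y_i$ for $i\in I$ and $y'_i=x_i$ otherwise. Then $x-y'$ has support $I\neq\emptyset$, and $\|y'-y\|\le\kappa^{l+1}\|u\|$. By Definition 2.1, some $i\in I$ satisfies $u_i[F_i(x)-F_i(y')]\ge0$. For this index,

$$|F_i(y')-F_i(y)|\le L\kappa^{l+1}\|u\|\le\tfrac{\mu}{2}|u_i|.$$

Therefore

$$u_i[G_i(x)-G_i(y)]\ge\tfrac\mu2u_i^2\ge\tfrac\mu2\kappa^{2n-2}\|u\|^2=L\kappa^{2n-1}\|u\|^2.\qquad\square$$

The modulus is exponentially small, but only its logarithm will enter our bounds.

In Definition 2.1 the index $i$ depends on the unknown function. For a convex class it can be replaced by weights that serve the whole class.

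**Lemma 2.5.** *Let $\mathcal F$ be a convex class of continuous uniform $P$-functions on $X$ with common modulus $m$. For $x,a\in X$ put*

$$W(x,a):=\Big\{\lambda\in\Delta:\ \sum_{i}\lambda_i(x_i-a_i)[G_i(x)-G_i(a)]\ge m\|x-a\|^2\ \text{ for all }G\in\mathcal F\Big\}.\tag{4}$$

*Then:*

*(i) $W(x,a)$ is nonempty.*

*(ii) For fixed $a$, the set $\{(x,\lambda):x\in X,\ \lambda\in W(x,a)\}$ is compact.*

*(iii) If $\mathcal F$ is rectangular, then $W(x,a)$ contains some $e_i$.*

*Proof.* For $G\in\mathcal F$, let $t(G)$ be the vector with components $(x_i-a_i)[G_i(x)-G_i(a)]$. The set $T=\{t(G):G\in\mathcal F\}$ is convex. By Definition 2.1 it is disjoint from the open convex set

$$O=\{t:\ t_i<m\|x-a\|^2\text{ for all }i\}.$$

So there is $\lambda\ne0$ with $\inf_T\lambda^Tt\ge\sup_O\lambda^Tt$. The supremum is finite only if $\lambda\ge0$. After scaling, $\lambda\in\Delta$ and the supremum is $m\|x-a\|^2$. This proves (i).

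The set in (ii) is an intersection of closed subsets of $X\times\Delta$.

If (iii) fails, then for each $i$ there is $G^i\in\mathcal F$ with $t_i(G^i)<m\|x-a\|^2$. The map $G=(G^1_1,\dots,G^n_n)^T$ belongs to $\mathcal F$ and has $t(G)\in O$, a contradiction. $\square$

## 3. Algorithm

Let $\mathcal F_1,\dots,\mathcal F_J$ be known convex classes of continuous uniform $P$-functions on $X$ with common modulus $m$. Let $W_j(x,a)$ be the set (4) for $\mathcal F_j$. The main case is $J=1$; larger $J$ is used only in Corollary 4.3. Put

$$\varrho=\begin{cases}1/2&\text{if every }\mathcal F_j\text{ is rectangular},\\ n/(n+1)&\text{otherwise.}\end{cases}$$

A *candidate* is a pair $(j,a)$ with $1\le j\le J$ and $a\in X$. For a finite set $C$ of candidates, $x\in X$ and $v\in\Re^n$, define

$$S(C,x,v):=\Big\{(j,a)\in C:\ \sum_i\lambda_i(x_i-a_i)v_i>0\ \text{ for all }\lambda\in W_j(x,a)\Big\}.\tag{5}$$

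These are the candidates that we keep if the value at $x$ turns out to be $v$.

**Algorithm 3.1.** (Weighted centerpoint algorithm)

**S0** Given $\varepsilon>0$ and $L\ge\max\{1,m\}$, set
$$K=\lceil3L^2R/(m\varepsilon)\rceil,\qquad h=R/K,\qquad C_0=\{1,\dots,J\}\times\{0,h,\dots,R\}^n,\qquad k:=0.$$

**S1** Choose $x^k\in X$ such that
$$|S(C_k,x^k,v)|\le\varrho\,|C_k|\quad\text{for all }v\in\Re^n.\tag{6}$$

**S2** Evaluate $F(x^k)$. If $\|r_F(x^k)\|\le\varepsilon$, stop.

**S3** Set $C_{k+1}=S(C_k,x^k,F(x^k))$ and $k:=k+1$. Return to S1.

Only S2 evaluates $F$. The next theorem shows that S1 can always be carried out.

**Theorem 3.2.** *For every finite set $C$ of candidates there is $x\in X$ with $|S(C,x,v)|\le\varrho|C|$ for all $v\in\Re^n$. Hence Algorithm 3.1 is well defined.*

*Proof.* We may assume $C\ne\emptyset$. Fix $v$ and $(j,a)\in C$. The set of $x$ with $(j,a)\notin S(C,x,v)$ is the projection of

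$$\Big\{(x,\lambda):\ x\in X,\ \lambda\in W_j(x,a),\ \sum_i\lambda_i(x_i-a_i)v_i\le0\Big\},$$

which is compact by Lemma 2.5(ii). Consequently

$$U_v:=\{x\in X:|S(C,x,v)|>\varrho|C|\}$$

is relatively open in $X$.

Suppose that the theorem fails. Then the sets $U_v$ cover $X$. By the Lebesgue number lemma, $X$ has a triangulation in which, for each vertex $p$, all simplices containing $p$ lie in one set $U_{v(p)}$.

*Case 1: $\varrho=n/(n+1)$.* Let $V:X\to\Re^n$ be the piecewise affine map with $V(p)=v(p)$ at the vertices. Let $y$ solve (2) for $V$, so that

$$(y_i-a_i)V_i(y)\le0\quad\text{for all }a\in X,\ i\in N.\tag{7}$$

Let $p_0,\dots,p_n$ be the vertices of a simplex containing $y$. Each of the $n+1$ sets $S(C,y,v(p_l))$ omits fewer than $|C|/(n+1)$ candidates. So they have a common element $(j,a)$.

Take $\lambda\in W_j(y,a)$, which is possible by Lemma 2.5(i). By (5),

$$\sum_i\lambda_i(y_i-a_i)v_i(p_l)>0,\qquad l=0,\dots,n.$$

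Since $V(y)$ is a convex combination of the $v(p_l)$, we get $\sum_i\lambda_i(y_i-a_i)V_i(y)>0$. This contradicts (7).

*Case 2: every class is rectangular and $\varrho=1/2$.* Now let $V$ interpolate the componentwise signs $\operatorname{sgn}v(p)\in\{-1,0,1\}^n$. Choose $y$ satisfying (7), and $p_0,\dots,p_n$, as before.

For $c=(j,a)\in C$, Lemma 2.5(iii) gives an index $i(c)$ with $e_{i(c)}\in W_j(y,a)$. Put $\sigma_c=\operatorname{sgn}(y_{i(c)}-a_{i(c)})$. The number $\sigma_c\operatorname{sgn}v_{i(c)}(p_l)$ equals $1$ for $c\in S(C,y,v(p_l))$, and is at least $-1$ otherwise. More than half of the candidates are of the first kind, so the sum over $c\in C$ is positive for every $l$.

Taking the convex combination gives $\sum_c\sigma_cV_{i(c)}(y)>0$. By (7), every term of this sum is nonpositive, a contradiction. $\square$

## 4. Convergence of Algorithm 3.1

We first show that a candidate next to a solution is never discarded.

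**Theorem 4.1.** *Let $F$ be $L$-Lipschitz on $X$. Suppose that there is an index $j$ such that, for every pair $x,y\in X$, some $G\in\mathcal F_j$ satisfies*

$$\|[F(x)-F(y)]-[G(x)-G(y)]\|\le Lh.\tag{8}$$

*This holds in particular if $F\in\mathcal F_j$. Then Algorithm 3.1 stops at a point with $\|r_F(x)\|\le\varepsilon$ after at most*

$$1+(n+1)\big[\ln J+n\ln(K+1)\big]$$

*evaluations. If all the classes are rectangular, at most $1+\log_2J+n\log_2(K+1)$ evaluations are used.*

*Proof.* Let $x^*$ solve (2). Choose a grid point $a$ with $\|a-x^*\|\le h$, and with $a_i=x^*_i$ whenever $x_i^*\in\{0,R\}$. We claim that $(j,a)$ is kept at every iteration that does not stop.

Let $x=x^k$ belong to such an iteration, and put $u=x-a$. By S0 and (3),

$$\frac{3L^2h}{m}\le\varepsilon<\|r_F(x)\|\le L\|x-x^*\|\le L(\|u\|+h).$$

Since $m\le L$, it follows that

$$\|u\|>2Lh/m.\tag{9}$$

We also have $u_iF_i(x^*)\ge0$ for every $i$. Indeed, $F_i(x^*)=0$ if $0<x_i^*<R$. Otherwise $u_i=x_i-x_i^*$, and (2) applies.

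Take $G$ from (8) for the pair $x,a$, and write

$$F(x)=[G(x)-G(a)]+F(x^*)+d.$$

Then $\|d\|\le Lh+\|F(a)-F(x^*)\|\le2Lh$. For every $\lambda\in W_j(x,a)$, (4) and (9) give

$$\sum_i\lambda_iu_iF_i(x)\ge m\|u\|^2-2Lh\|u\|>0.$$

This proves the claim.

After $k$ iterations without stopping, (6) therefore yields

$$1\le|C_k|\le\varrho^kJ(K+1)^n.$$

Both bounds follow, using $\ln(1+1/n)\ge1/(n+1)$ for the first. $\square$

We can now prove the main result.

**Theorem 4.2.** *Let $\mathcal F$ be a convex class of $L$-Lipschitz $P_0$-functions on $[0,R]^n$, where $L\ge1$, and let $0<\varepsilon\le R$. There is a deterministic method, depending only on $\mathcal F,L,R$ and $\varepsilon$, which for every $F\in\mathcal F$ finds $x\in X$ with $\|r_F(x)\|\le\varepsilon$ in at most*

$$1+2n(n+1)^2\ln\frac{4LR}{\varepsilon}\tag{10}$$

*evaluations of $F$. If $\mathcal F$ is also rectangular, $1+2n(n+1)\log_2(4LR/\varepsilon)$ evaluations suffice.*

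*Proof.* Put $\mu=\varepsilon/(2R)$ and $\Lambda=4LR/\varepsilon\ge4$. The maps $G(x)=F(x)+\mu x$ with $F\in\mathcal F$ form a convex class, which is rectangular if $\mathcal F$ is. They are $2L$-Lipschitz. By Lemma 2.4 they have the common modulus $m=L\Lambda^{1-2n}$.

Apply Algorithm 3.1 to $G$, with $J=1$, Lipschitz constant $2L$ and tolerance $\varepsilon/2$. Then

$$K=\lceil6\Lambda^{2n}\rceil,\qquad K+1\le\Lambda^{2n+2}.\tag{11}$$

Theorem 4.1 gives the two bounds. By (3), the output satisfies $\|r_F(x)\|\le\varepsilon/2+\mu R=\varepsilon$. $\square$

The class need not be known if it is described by few parameters.

**Corollary 4.3.** *Let $L\ge1$ and $0<\varepsilon\le R$. Let $F\in\mathcal F(\mathcal K)$, where $\mathcal K$ is an unknown set of $P_0$-matrices of norm at most $L$. A point with $\|r_F(x)\|\le\varepsilon$ can be found with*

*(i) $O(n^3\log(4LR/\varepsilon))$ evaluations if $\mathcal K$ is an interval $[A^-,A^+]$;*

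*(ii) $O(pn^4\log(4LR/\varepsilon))$ evaluations if $\mathcal K$ is the convex hull of $p$ matrices and $p$ is known.*

*Proof.* Take $\mu,\Lambda,K$ as in the previous proof.

In case (i), the admissible pairs $(A^-,A^+)$ lie in a ball of radius $2L$ for the norm $\|A^-\|+\|A^+\|$, in dimension $2n^2$. In case (ii), the admissible lists $(A_1,\dots,A_p)$ lie in a ball of radius $L$ for the norm $\max_l\|A_l\|$, in dimension $pn^2$. In both cases, the Hausdorff distance between two sets is at most the distance between their parameters.

Choose a maximal $(L/K)$-separated set of admissible parameters, and let $\mathcal K_1,\dots,\mathcal K_J$ be the corresponding sets. Comparing volumes gives $J\le(1+4K)^{2n^2}$ in case (i) and $J\le(1+2K)^{pn^2}$ in case (ii). By (11), $\ln J$ is $O(n^3\ln\Lambda)$ and $O(pn^3\ln\Lambda)$, respectively.

Let $\mathcal F_j$ consist of the members of $\mathcal F(\mathcal K_j)$ with $\mu x$ added. Some $\mathcal K_j$ is within $L/K$ of $\mathcal K$. If $F(x)-F(y)=A(x-y)$ with $A\in\mathcal K$, take $A'\in\mathcal K_j$ with $\|A-A'\|\le L/K$. Then

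$$\|(A-A')(x-y)\|\le LR/K=Lh.$$

So $F(x)+\mu x$ satisfies (8) with $G(x)=A'x+\mu x$. Apply Theorem 4.1 as in the previous proof, using its rectangular bound in case (i). $\square$

We return to problem (1). No bound on its solutions has to be supplied.

**Theorem 4.4.** *Let $\mathcal F$ be a convex class of $P_0$-functions on $\Re^n_+$, with a common Lipschitz constant $L(R)\ge1$ on each box $[0,R]^n$. There is a deterministic method, depending only on $\mathcal F$ and $L(\cdot)$, with the following property. Suppose that $F\in\mathcal F$ and that the solution set $X^*$ of (1) is nonempty and bounded. Then the point $\hat x^k$ reported after $k$ evaluations satisfies $\operatorname{dist}(\hat x^k,X^*)\to0$, and*

$$\|\min\{\hat x^k,F(\hat x^k)\}\|\le\exp\Big(-\frac{k}{164\,n^3}\Big)\quad\text{for all sufficiently large }k.$$

*Proof.* The method works in stages $s=1,2,\dots$. Put $\varepsilon_s=\exp(-2^s)$. Let $R_s$ be the largest integer $R\in[1,s]$ with $RL(R)\le1/\varepsilon_s$, and skip the finitely many initial stages in which there is none. Then $R_s\to\infty$.

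Write $L_s=L(R_s)$. Stage $s$ applies Theorem 4.2 on $[0,R_s]^n$ with tolerance $\varepsilon_s/(2L_s)$, and returns a point $w^s$. The method reports the output of the last completed stage.

*Number of evaluations.* In stage $s$, the logarithm in (10) is at most $\ln(8\varepsilon_s^{-3})\le5\cdot2^s$. So the stage uses at most $41n^32^s$ evaluations. If $s$ is the last stage completed after $k$ evaluations, then

$$k\le\sum_{l\le s+1}41n^32^l\le164n^32^s.$$

Hence $\varepsilon_s\le\exp(-k/(164n^3))$.

*Convergence.* We use a homotopy argument, as in the stability theory of $P_0$ problems [1]. Fix $\delta>0$. The set $\Sigma=\{y\ge0:\operatorname{dist}(y,X^*)=\delta\}$ is compact. So there is $\eta>0$ such that $\|\min\{y,F(y)\}\|\ge\eta$ on $\Sigma$. Let $s$ be so large that $\varepsilon_s<\eta$ and $X^*\cup\Sigma\subset[0,R_s)^n$, and take $X=[0,R_s]^n$.

Put $z=\Pi_X(w^s-F(w^s))$. Then $z$ solves (2) for $F+b$, where

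$$b=F(w^s)-F(z)-r_F(w^s),\qquad\|b\|\le(L_s+1)\|r_F(w^s)\|\le\varepsilon_s.$$

Choose $x^*\in X^*$ and $\mu\in(0,1]$ with $\varepsilon_s+\mu R_s<\eta$. For $t\in[0,1]$, consider the map

$$y\mapsto F(y)+tb+\mu\,[\,y-(1-t)x^*-tz\,].$$

It is a uniform $P$-function on $X$, so (2) has a unique solution $y(t)$. By uniqueness and compactness, $y(t)$ is continuous in $t$. Moreover, $y(0)=x^*$ and $y(1)=z$.

If $\operatorname{dist}(z,X^*)\ge\delta$, then some $y=y(t)$ lies in $\Sigma$. No upper bound of the box is active there. Thus $\|\min\{y,F(y)\}\|\le\varepsilon_s+\mu R_s<\eta$, a contradiction. It follows that $\operatorname{dist}(w^s,X^*)\le\delta+\varepsilon_s$. Since $\delta$ was arbitrary, $\operatorname{dist}(w^s,X^*)\to0$.

In particular, the points $w^s-F(w^s)$ stay bounded while $R_s\to\infty$. So $\min\{w^s,F(w^s)\}=r_F(w^s)$ for large $s$, and its norm is at most $\varepsilon_s$. $\square$

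For merely solvable problems no polynomial bound exists, even if a solution is known to lie in the unit box.

**Proposition 4.5.** *For $n\ge2$ there is a convex class of $1$-Lipschitz $P_0$-functions with the following property. For $0<\varepsilon<1/5$, any deterministic method that finds $x$ with $\|\min\{x,F(x)\}\|\le\varepsilon$ whenever (1) has a solution in $[0,1]^n$ needs at least $(5\varepsilon)^{1-n}-1$ evaluations in the worst case.*

*Proof.* Write $x'=(x_1,\dots,x_{n-1})$. Take the class of maps $F(x)=(0,\dots,0,g(x'))^T$ with $g$ $1$-Lipschitz. It is convex and consists of $P_0$-functions.

Let $a$ range over a grid of spacing $5\varepsilon$ in $[0,1]^{n-1}$ with at least $(5\varepsilon)^{1-n}$ points. Put

$$g_a(x')=-\min\{2\varepsilon,\|x'-a\|\}.$$

The solution set is $\{a\}\times\Re_+$, and a residual of at most $\varepsilon$ forces $\|x'-a\|\le\varepsilon$. Answer every evaluation with $g=-2\varepsilon$. Each answer excludes at most one $a$, and the output is correct for at most one $a$. $\square$

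## 5. Examples and an application

**Example 5.1.** Monotone maps. The $L$-Lipschitz monotone maps form a convex class of $P_0$-functions. Here one set of weights serves all pairs of points, and cutting plane methods [10] already give polynomial bounds.

**Example 5.2.** Nonexpansive maps. Let $\nu$ be a norm with $\nu(e_i)=1$ that is monotone in the absolute values of the components. Consider $F(x)=x-T(x)$, where $T:X\to X$ is $\nu$-nonexpansive. These maps form a convex class with $L=n+1$, and $r_F(x)=x-T(x)$.

They are $P_0$-functions. Otherwise, for some $x\ne y$ and $\delta>0$, we would have $|T_i(x)-T_i(y)|\ge(1+\delta)|x_i-y_i|$ for all $i$. So Theorem 4.2 gives a polynomial bound for every such norm. For $\ell_p$-contractions it does not improve the bounds of [11, 12].

**Example 5.3.** Interval Jacobians. Corollary 4.3(i) covers the network equations $F(x)=Mx+g(x)$ of Sandberg and Willson [17]. Here $M$ is a $P_0$-matrix, which may be unknown, and each $g_i$ is a nondecreasing Lipschitz function of $x_i$.

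It also covers maps whose bounded Jacobians have a fixed weak sign pattern in which every term of every principal minor is nonnegative.

**Example 5.4.** Reaction networks. Let $F(x)=Ev(x)+q$, where every square submatrix of the fixed matrix $E$ is singular or sign-nonsingular. Let $v$ range over the $C^1$ maps whose derivatives $\partial v_l/\partial x_i$ have a common bound and are zero or have the sign of $E_{il}$. By the Cauchy–Binet formula, the possible Jacobians lie in a compact convex set of $P_0$-matrices; see [18]. So Theorem 4.2 applies.

We now turn to the $P$-matrix LCP. A natural way to encode a computational problem in an LCP is to insert copies of a circuit into a fixed linear system. We formalize this in the spirit of the oracle gates of [19].

A *frame* consists of rational data $M\in\Re^{n\times n}$ and $q\in\Re^n$, together with $p_j\in\Re^n$, $B_j\in\Re^{s\times n}$ and $b_j\in\Re^s$ for $j=1,\dots,k$. Let $\ell$ be its total bit length. For functions $f_1,\dots,f_k:\Re^s\to\Re$, put

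$$F_f(x)=Mx+q+\sum_{j=1}^kp_jf_j(B_jx+b_j).\tag{12}$$

A *circuit* computes a function of $z\in\Re^s$ from its inputs by $\max$ and negation, with $\min\{a,b\}=-\max\{-a,-b\}$. On $\{-1,1\}^s$ these operations are OR, NOT and AND. A gate $\max\{a,b\}$ equals $a+t$, where

$$t\ge0,\qquad t+a-b\ge0,\qquad t(t+a-b)=0.$$

Substituting a separate circuit for each $f_j$ thus turns problem (1) for $F_f$ into an ordinary LCP in $x$ and the gate variables.

A *selection* chooses one argument at every $\max$ gate. Under a selection, the output of a circuit is one of the $2s$ functions $\pm z_l$. Call the circuit *full* if all of them occur.

**Lemma 5.5.** *Suppose that substituting some full circuits into (12) gives an LCP with a $P$-matrix. Then every matrix in*

$$\mathcal K=\Big\{M+\sum_jp_j\alpha_j^TB_j:\ \|\alpha_j\|_1\le1\text{ for all }j\Big\}$$

*is a $P$-matrix. Moreover, $F_f\in\mathcal F(\mathcal K)$ for all $1$-Lipschitz $f_1,\dots,f_k$.*

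*Proof.* Consider the principal submatrix of the LCP matrix indexed by a set $I\subseteq N$ and a set $T$ of gates. Its $T$-block is unit lower triangular in a topological order of the gates.

Eliminating this block sets $t=b-a$ at the gates in $T$, while $t=0$ at the other gates. This is a selection. Hence the minor equals

$$\det\Big(M+\sum_jp_j\alpha_j^TB_j\Big)_{II},\tag{13}$$

where $\alpha_j$ is the signed unit vector selected in circuit $j$.

By fullness, (13) is positive for every choice of signed unit vectors. It is affine in each $\alpha_j$ separately, because $\alpha_j$ enters through a rank-one term with a fixed column. So it is positive on the product of the $\ell_1$ unit balls.

Finally, if $f_j$ is $1$-Lipschitz, then for each pair $z,z'$ we have $f_j(z)-f_j(z')=\alpha_j^T(z-z')$ for some $\alpha_j$ with $\|\alpha_j\|_1\le1$. $\square$

Thus the $P$-property of one such LCP forces the $P$-property of a whole convex class.

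**Theorem 5.6.** *Under the assumption of Lemma 5.5, let the $f_j$ be arbitrary $1$-Lipschitz functions with $f_j(0)=0$. Then (1) has a unique solution $x^*$ for $F_f$. For $0<\varepsilon<1$, a point within $\varepsilon$ of $x^*$ can be found with a number of evaluations of the $f_j$ that is polynomial in $\ell$ and $\log(1/\varepsilon)$. If the $f_j$ are computed by circuits, of any size, then $x^*$ can be found exactly with a number of evaluations polynomial in $\ell$.*

*Proof.* Write $F=F_f$. Projection onto an interval is nondecreasing and $1$-Lipschitz. So on any box $X$,

$$r_F(x)-r_F(y)=(I-D+DA)(x-y)$$

for some $A\in\mathcal K$ and some diagonal $D$ with entries in $[0,1]$.

The determinant of $I-D+DA$ is affine in each $D_{ii}$ and in each $\alpha_j$. Its minimum is therefore one of the positive numbers (13) with signed unit vectors $\alpha_j$, where the empty minor is $1$. These are rational numbers of bit length polynomial in $\ell$. By Cramer's rule there is $\Gamma=2^{\mathrm{poly}(\ell)}$, independent of the box, with

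$$\|x-y\|\le\Gamma\,\|r_F(x)-r_F(y)\|.\tag{14}$$

Hence (2) has a unique solution $x^*$ on each box. Taking $y=0$ in (14) gives $\|x^*\|\le\Gamma\|F(0)\|\le2^{\mathrm{poly}(\ell)}$. Choose $R=2^{\mathrm{poly}(\ell)}$ larger than this bound. Then $x^*$ solves (1). Any two solutions of (1) solve (2) on a common box, so $x^*$ is the only one. Theorem 4.2, with tolerance $\varepsilon/\Gamma$, gives the approximation statement.

For circuits, $f_j(B_jx^*+b_j)=\alpha_j^T(B_jx^*+b_j)$ for signed unit vectors $\alpha_j$. The positive components of $x^*$ then solve a rational linear system whose determinant is one of the numbers (13). So $x^*$ has bit length polynomial in $\ell$. Continued fractions recover it from an approximation of accuracy $2^{-\mathrm{poly}(\ell)}$. $\square$

Consider a search problem whose instances are certain Boolean functions $\beta:\{-1,1\}^s\to\{-1,1\}$. A *substitution reduction* of size $\ell$ to the $P$-matrix LCP is a frame of bit length at most $\ell$, together with a decoding procedure. Both are independent of $\beta$. For every circuit that computes an instance $\beta$, we require two properties:

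1. Substituting the circuit for all the $f_j$ gives an LCP with a $P$-matrix.
2. The decoding procedure finds a solution for $\beta$ from $x^*$ and at most $\ell$ further values of $\beta$.

**Corollary 5.7.** *A search problem with a substitution reduction of size $\ell$ can be solved with a number of values of $\beta$ that is polynomial in $\ell$. In particular, Unique End of Potential Line has no substitution reduction of polynomial size, even on instances that consist of a single line.*

*Proof.* Let $c$ be any circuit for $\beta$, and put

$$\tau(z)=\min_l\max\{z_l,-z_l\},\qquad\hat c(z)=\max\{\min\{c(z),\tau(z)\},-\tau(z)\}.$$

The circuit $\hat c$ is full, because of its branch $-\tau$.

If no $z_l$ is zero, then $c(z)$ has sign $\beta(\operatorname{sgn}z)$ and $|c(z)|\ge\tau(z)$. Hence $\hat c(z)=\beta(\operatorname{sgn}z)\,\tau(z)$. If some $z_l$ is zero, then $\hat c(z)=0$. So $\hat c$ also computes $\beta$, and its value at any real point costs at most one value of $\beta$. Applying the reduction to $\hat c$ and using Theorem 5.6 proves the first statement.

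For the second, we recall the standard hidden line argument; compare [20]. Take vertices $(t,w)$ with $0\le t<2^d$ and $w\in\{0,1\}^{2d}$. Let the line consist of the vertices $(t,w_t)$, with $w_0=0$ and potential $t$. All other vertices are isolated. One Boolean function of $O(d)$ variables encodes the bits of the successor, predecessor and potential of each vertex.

An adversary reveals one new vertex of the line whenever the last revealed vertex is queried, choosing a vertex that has not been queried. It declares every queried vertex outside the revealed part to be isolated. After fewer than $2^d-1$ queries, the end of the line is still undetermined. Thus $\ell\ge2^{\Omega(d)}$. $\square$

For Boolean functions alone, the uniqueness supplied by Lemma 5.5 could also be combined with the classical argument for unambiguous certificates [21]. Theorem 5.6 covers arbitrary real Lipschitz functions as well. Corollary 5.7 does not exclude reductions whose frame depends on the inner structure of the circuit.

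## References

1. F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York (2003).
2. L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Math. Program. 87 (2000) 1–35.
3. J. Zhu, B. Hao, A smoothing Newton method for NCP based on a new class of smoothing functions, J. Appl. Math. & Informatics 32 (2014) 211–225.
4. J.V. Burke, S. Xu, The global linear convergence of a noninterior path-following algorithm for linear complementarity problems, Math. Oper. Res. 23 (1998) 719–734.
5. B. Chen, N. Xiu, A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions, SIAM J. Optim. 9 (1999) 605–623.
6. M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Computer Science 538, Springer (1991).
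7. H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).
8. Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376 (2026).
9. M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.
10. H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, Math. Oper. Res. 10 (1985) 515–522.
11. X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, Proc. STOC (2024); arXiv:2403.19911.
12. S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, Proc. FOCS (2025).
13. J. Fearnley, S. Gordon, R. Mehta, R. Savani, Unique end of potential line, J. Comput. System Sci. 114 (2020) 1–35.
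14. R. Rado, A theorem on general measure, J. London Math. Soc. 21 (1946) 291–300.
15. F.H. Clarke, On the inverse function theorem, Pacific J. Math. 64 (1976) 97–102.
16. M. Fiedler, V. Pták, Some generalizations of positive definiteness and monotonicity, Numer. Math. 9 (1966) 163–172.
17. I.W. Sandberg, A.N. Willson, Some theorems on properties of DC equations of nonlinear networks, Bell System Tech. J. 48 (1969) 1–34.
18. M. Banaji, P. Donnell, S. Baigent, P matrix properties, injectivity, and stability in chemical reaction systems, SIAM J. Appl. Math. 67 (2007) 1523–1547.
19. M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender, Min-max optimization requires exponentially many queries, arXiv:2605.13806 (2026).
20. P. Hubáček, E. Yogev, Hardness of continuous local search: query complexity and cryptographic lower bounds, SIAM J. Comput. 49 (2020) 1128–1172.
21. M. Blum, R. Impagliazzo, Generic oracles and oracle classes, Proc. FOCS (1987) 118–126.
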